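# Mention-Some Is the Largest Decidable Bundled Fragment of Quantified Provability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's mention-some modality packs $\exists x\Box$ into one operator. Its identity-free logic is decidable over arbitrary frames, but not over S5 frames. We study it when the knower is a sound, primitive recursively axiomatized extension of $\mathrm I\Sigma_1$ and $\Box$ means provability. The full quantified provability logic of Peano arithmetic is $\Pi^0_2$-complete, and its truth version is not even arithmetical. We show that both of Solovay's completeness theorems nevertheless extend to the fragment built with the modalities $\exists x_1\dots\exists x_k\Box$, with no bound on arities, variables or nesting. The always provable and the always true formulas of this fragment have simple axiomatizations, and both sets are PSPACE-complete, also with identity. Both remain decidable with Presburger constraints. The fragment is optimal among bundled fragments: every fragment generated by $\Box$ and a set of quantifier–modality words, each containing a modality, is either expressible in it or has an undecidable provability logic.

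## 1 Introduction

Logics of knowing how, knowing what and knowing why rest on one *de re* pattern, $\exists x\Box\varphi$: there is an object of which the agent knows that it satisfies $\varphi$. Wang [22] turned this pattern into a single *mention-some* modality $\Box^x$ and added it to quantifier-free predicate logic. Without identity, the resulting logic is PSPACE-complete over arbitrary frames. Over the S5 frames intended for knowledge, it is undecidable. The idea has since grown into a theory of *bundled fragments* of first-order modal logic (cf. [16, 13, 11], and [21] for axiomatizations). The decision procedures in these papers concern arbitrary frames, whose agents have no introspection. Can an introspective knower have a decidable logic of mention-some?

We answer this question for a formal theory $T$ that knows what it proves. Here $\Box^xPx$ says that $T$ proves $P$ of some particular number, while $\Box\exists xPx$ only says that it proves that such a number exists. Solovay [18] showed that the propositional principles that are always provable in Peano arithmetic form the decidable logic GL, and that those that are always true form the decidable logic GLS.

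Quantifiers destroy both results. The predicate version QGL of GL is Kripke incomplete and arithmetically incomplete [15], and it is undecidable with two variables and one monadic predicate [17]. The always provable formulas form a $\Pi^0_2$-complete set [19] (cf. [20] for other theories). The always true ones form a non-arithmetical set [1], which is $\Pi^0_1$-complete relative to true arithmetic [5]. The main known decidable fragments give up either the variables or the connectives. They are the one-variable fragment [2, 9] and the strictly positive fragment [3], whose truth version was settled very recently [10].

Bundling allows us to keep all variables and all connectives. For every sound, primitive recursively axiomatized $T\supseteq\mathrm I\Sigma_1$, we prove the following.

- **Solovay's two theorems extend to mention-some** (Theorem 5.3). We axiomatize the always provable and the always true formulas built with the modalities $\exists\bar x\Box$. Both logics are PSPACE-complete, with or without identity, and both remain decidable with Presburger constraints (Corollary 5.4).
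- **QGL is complete for the fragment** without identity or constraints, both arithmetically and for finite Kripke models (Theorem 4.8, Corollary 5.4).
- **No bundle can be added** (Theorem 6.3). We classify all fragments generated by $\Box$ and a set of bundles of any length. Each is expressible by mention-some or has an undecidable provability logic. In particular, each of $\forall\Box$, $\Box\forall$ and $\Box\exists$ is undecidable on its own here, although each is decidable over arbitrary frames with increasing domains [13].
- **Löb's axiom cannot be dropped** (Theorem 6.4). Mention-some is undecidable over every class of transitive frames that does not validate it.

Our fragment is incomparable with the one-variable and strictly positive fragments. It cannot say $\forall xPx$, but it contains all of GL and allows arbitrarily many alternating quantifiers to bind into the box.

The positive results come from one observation. Once $\exists x\Box\psi$ is true, it stays true with the same witness. If it is false, each object $a$ needs a successor that refutes $\psi(a)$, and Löb's axiom lets us take a last such successor. There $\Box\psi(a)$ holds, so the object that has just been refuted becomes a permanent witness. Hence each quantifier needs only one instance along a branch.

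Taking a last successor is the standard device for GL [4]. The good behaviour of existentially quantified boxes was used by Iwata and Kurahashi [8] to obtain fixed points in QGL. Our arithmetical argument uses Solovay's function, which Artemov and Japaridze adapted to predicate models [2, 9] (cf. also [12]).

Section 2 fixes the languages and Section 3 gives the proof systems. Section 4 treats satisfiability, Section 5 arithmetical completeness, and Section 6 undecidability.

## 2 Syntax and Semantics

Fix countably many variables and countably many predicate symbols of each arity, including $0$. Let **FOML** be the first-order modal language over them, without identity or function symbols. For a possibly empty sequence $\bar x$ of distinct variables, write $\Box^{\bar x}\varphi$ for $\exists\bar x\,\Box\varphi$. We write $\Diamond^{\bar x}$ for $\neg\Box^{\bar x}\neg$, and $\boxdot\varphi$ for $\varphi\land\Box\varphi$.

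**Definition 2.1 (Language MLMS).**
$$\varphi::=\bot\mid P\bar y\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Box^{\bar x}\varphi$$

Variables may repeat in $\bar y$. The modality $\Box$ is the case of empty $\bar x$. The basic language of [22] has one variable per modality, and $\Box^{\bar x}$ appears there as a generalization.

**Definition 2.2 (Constraints).** A *constraint language* is a decidable set $\mathsf C$ of $\Delta_0$ formulas of arithmetic with these properties:

- It contains $\bot$ and all $x=y$, and it is closed under Boolean connectives and substitution of variables.
- Given $\delta\in\mathsf C$ and $x$, one can compute $\delta'\in\mathsf C$ with $FV(\delta')\subseteq FV(\exists x\delta)$ and $\mathrm I\Sigma_1\vdash\delta'\leftrightarrow\exists x\delta$.

**MLMS**$(\mathsf C)$ is MLMS with the members of $\mathsf C$, called *constraints*, as further atoms.

The two main examples are $\mathsf{Eq}$, the Boolean combinations of identities, and $\mathsf{Pres}$, the Boolean combinations of linear equations, linear inequalities and congruences with fixed moduli. For instance, $\Box^{xy}(y=x+1\land Px\land\neg Py)$ says that the agent can locate a point where $P$ turns false.

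A *$\mathsf C$-formula* is a first-order formula built from constraints. Each one is effectively and provably equivalent to a constraint. So truth of $\mathsf C$-sentences in $\mathbb N$ is decidable, and $\mathrm I\Sigma_1$ proves all the true ones.

A *model* consists of a frame $(W,R)$, non-empty domains with $D_w\subseteq D_v$ whenever $wRv$, and an interpretation $\rho(P,w)$ of each predicate at each world. Formulas are evaluated at $w$ under assignments into $D_w$, as usual. In particular,
$$\mathcal M,w,\sigma\vDash\Box^{\bar x}\varphi\iff\text{for some }\bar a\text{ in }D_w,\ \ \mathcal M,v,\sigma[\bar x\mapsto\bar a]\vDash\varphi\text{ whenever }wRv.$$
Formulas with constraints are evaluated only in models with constant domain $\mathbb N$, where constraints have their standard meaning. A *Löb frame* is a transitive frame with no infinite path $w_0Rw_1R\cdots$, where paths may repeat worlds. A *Löb model* is a model on such a frame.

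Throughout, $T$ is a sound, primitive recursively axiomatized extension of $\mathrm I\Sigma_1$ in the language of arithmetic, and $\Pr$ is its standard provability predicate.

**Definition 2.3 (Arithmetical semantics).** A *realization* $*$ assigns to each $k$-ary predicate an arithmetical formula $P^*(z_1,\dots,z_k)$. It fixes constraints, commutes with connectives and quantifiers, and satisfies $(\Box\varphi)^*=\Pr(\varphi^*(\dot{\bar x}))$. Here the dots indicate that numerals for the values of the free variables $\bar x$ are substituted. Put
$$\mathsf{QPL}(T)=\{\varphi: T\vdash\forall\bar x\,\varphi^*\text{ for all }*\},\qquad \mathsf{TQPL}(T)=\{\varphi:\mathbb N\vDash\forall\bar x\,\varphi^*\text{ for all }*\}.$$

QK4 and QGL are the predicate extensions of K4 and GL without the Barcan formula. We use three standard facts. QK4 is complete for transitive models [7]. QGL is sound for Löb models and for realizations [15, 4]. GL is the propositional logic of Löb frames and is PSPACE-complete [6].

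## 3 Proof systems

The system $\mathsf{GLMS}$ for MLMS is as follows.

| Axioms | |
|---|---|
| TAUT | all instances of propositional tautologies |
| DISTK | $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ |
| LÖB | $\Box(\Box\varphi\to\varphi)\to\Box\varphi$ |
| KtoMS | $\Box\varphi[\bar y/\bar x]\to\Box^{\bar x}\varphi$, if the substitution captures no variable |

| Rules | |
|---|---|
| MP | from $\varphi$ and $\varphi\to\psi$ infer $\psi$ |
| NECK | from $\varphi$ infer $\Box\varphi$ |
| RKtoMS | from $\Box\varphi\to\psi$ infer $\Box^{\bar x}\varphi\to\psi$, if no variable of $\bar x$ is free in $\psi$ |

KtoMS and RKtoMS come from [22]. The system $\mathsf{GLMS}(\mathsf C)$ has the same schemata and rules in the language MLMS$(\mathsf C)$, and three more schemata.

| Axioms | |
|---|---|
| SUBID | $\bar y=\bar z\to(P\bar y\to P\bar z)$ |
| CON | $\delta$, if $\delta\in\mathsf C$ holds in $\mathbb N$ under all assignments |
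| CONtoMS | $\delta\to\Box^{\bar x}\varepsilon$, if $\delta,\varepsilon\in\mathsf C$ and $\delta\to\exists\bar x\varepsilon$ holds in $\mathbb N$ under all assignments |

The *truth system* $\mathsf{GLMS}^t$ has as axioms all theorems of $\mathsf{GLMS}$ and all reflection formulas $\Box\varphi\to\varphi$. Its rules are MP and RKtoMS. We define $\mathsf{GLMS}^t(\mathsf C)$ from $\mathsf{GLMS}(\mathsf C)$ in the same way.

**Proposition 3.1.** $\mathsf{GLMS}\subseteq\mathrm{QGL}$, $\ \mathsf{GLMS}(\mathsf C)\subseteq\mathsf{QPL}(T)$ *and* $\mathsf{GLMS}^t(\mathsf C)\subseteq\mathsf{TQPL}(T)$.

**Proof.** KtoMS, RKtoMS and SUBID are principles of predicate logic, and the modal principles are verified as for QGL. For CON and CONtoMS, $T$ proves all true $\mathsf C$-sentences, and it proves $\varepsilon\to(\Box\varepsilon)^*$ by provable $\Sigma_1$-completeness. Reflection is true under all assignments because $T$ is sound. MP and RKtoMS preserve truth under all assignments. ∎

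**Proposition 3.2.** $\mathsf{GLMS}$ *and* $\mathsf{GLMS}(\mathsf C)$ *prove $\Box^{\bar x}\varphi\to\Box\Box^{\bar x}\varphi$ and admit replacement of provable equivalents. They prove each formula equivalent to its variants under renaming of bound variables.*

**Proof.** We get $\Box\varphi\to\Box\Box\varphi$ as in GL. By KtoMS under a box, $\Box\varphi\to\Box\Box^{\bar x}\varphi$ follows, and RKtoMS gives the first claim.

From $\varphi\to\psi$ we get $\Box\varphi\to\Box^{\bar x}\psi$ and then $\Box^{\bar x}\varphi\to\Box^{\bar x}\psi$. This yields replacement.

For fresh distinct $\bar y$, KtoMS and RKtoMS give $\Box^{\bar y}\varphi[\bar y/\bar x]\to\Box^{\bar x}\varphi$ and its converse. This yields renaming. ∎

**Remark.** The truth system has factivity, and positive introspection for both knowing that and mention-some. It has no necessitation rule, since $T$ cannot prove its own soundness.

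## 4 Satisfiability

Fix a formula $\varphi$ of MLMS$(\mathsf C)$. If $\varphi$ has no constraints, take $\mathsf C=\mathsf{Eq}$. We associate with $\varphi$ two $\mathsf C$-sentences, which will decide its consistency in the two kinds of system.

### 4.1 Stages and states

List the occurrences of modal subformulas of $\varphi$ as $\beta_i=\Box^{\bar x_i}\psi_i$ for $1\le i\le n$. Put $\psi_0=\varphi$ and $\bar x_0=FV(\varphi)$. By Proposition 3.2 we may assume that $\varphi$ is *clean*, that is, $\bar x_0,\dots,\bar x_n$ are pairwise disjoint.

Call $j$ a *child* of $i$ if $\beta_j$ is an outermost modal subformula of $\psi_i$. This makes $\{0,\dots,n\}$ a tree with root $0$. A *stage* is a subset $I$ that contains $0$ and is closed under parents. It records which modalities already have a witness. The letters $I,J,K$ always denote stages, and we use this notation:

- $I^+=I\setminus\{0\}$ and $X_I=\bigcup_{i\in I}\bar x_i$.
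- $\partial I$ is the set of $j\notin I$ whose parent is in $I$. For such $j$, $I+j$ is the stage $I\cup\{j\}$.
- For $i\in I$, the formula $\psi_i^I$ results from $\psi_i$ by replacing $\beta_j$, for each child $j$ of $i$, by $\top$ if $j\in I$ and by $\bot$ otherwise.
- $At_I$ is the set of predicate atoms of $\varphi$ whose variables all lie in $X_I$.

For $i\in I$ we have $FV(\psi_i)\subseteq X_I$, and $\psi_i^I$ contains no modality.

**Definition 4.1.** A *state* is a triple $s=(I,\sigma,\nu)$ with $\sigma:X_I\to\mathbb N$ and $\nu\subseteq At_I$, such that $\sigma(\bar y)\ne\sigma(\bar z)$ whenever $P\bar y\in\nu$ and $P\bar z\in At_I\setminus\nu$.

Let $\chi$ be a Boolean combination of atoms from $At_I$ and constraints over $X_I$. Write $s\Vdash\chi$ if $\chi$ is true when constraints are evaluated by $\sigma$ and exactly the atoms in $\nu$ are true. Let $\chi^\nu$ result from $\chi$ by replacing the atoms in $\nu$ by $\top$ and the other predicate atoms by $\bot$. Then the constraint
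$$\mathrm{sat}_I(\chi)=\bigvee_{\nu\subseteq At_I}\Big(\chi^\nu\land\bigwedge\{\bar y\ne\bar z:P\bar y\in\nu,\ P\bar z\in At_I\setminus\nu\}\Big)$$
holds under $\sigma$ iff some state $(I,\sigma,\nu)$ satisfies $\chi$. By SUBID and a case distinction on $\nu$,
$$\mathsf{GLMS}(\mathsf C)\vdash\chi\to\mathrm{sat}_I(\chi).\tag{1}$$

**Definition 4.2.** For $j\in\partial I$ and $J\supseteq I+j$, put $\lambda_{I,j,J}=\neg\psi_j^J\land\bigwedge_{i\in I^+}\psi_i^J$. Define $\mathsf C$-formulas by downward recursion on $I$:
$$H_{I,j}=\bigvee_{J\supseteq I+j}\exists(X_J\setminus X_{I+j})\,\big(G_J\land\mathrm{sat}_J(\lambda_{I,j,J})\big),\qquad G_I=\bigwedge_{j\in\partial I}\forall\bar x_j\,H_{I,j}.$$
The two *test sentences* are
$$\mathrm{Sat}_\varphi=\bigvee_I\exists X_I\,\big(G_I\land\mathrm{sat}_I(\psi_0^I)\big),\qquad \mathrm{TSat}_\varphi=\bigvee_I\exists X_I\,\Big(G_I\land\mathrm{sat}_I\big(\textstyle\bigwedge_{i\in I}\psi_i^I\big)\Big).$$

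The free variables of $G_I$ lie in $X_I$, and those of $H_{I,j}$ lie in $X_{I+j}$. Let $g_I$ and $h_{I,j}$ be the equivalent constraints given by quantifier elimination.

**Example.** Let $\varphi=\neg\Box^xPx\land\Box\Box^zPz$, with $\beta_1=\Box^xPx$, $\beta_2=\Box\beta_3$ and $\beta_3=\Box^zPz$. The stage $\{0,2\}$ makes $\mathrm{Sat}_\varphi$ true. The only candidate for $\mathrm{TSat}_\varphi$ is $I=\{0,2,3\}$, and there $G_I$ amounts to the false formula $\forall x\,(x\ne z)$. Accordingly, $\neg\varphi$ will be always true but not always provable.

### 4.2 From the test to a model

A state $(I,\sigma,\nu)$ is *good* if $G_I$ holds under $\sigma$. For good states $s=(I,\sigma,\nu)$ and $t=(J,\tau,\mu)$, put
$$s\prec t\iff I\subsetneq J,\quad\sigma\subseteq\tau,\quad\text{and }t\Vdash\psi_i^J\text{ for all }i\in I^+.$$
This relation is transitive and irreflexive, and its chains have at most $n+1$ elements. Unfolding $G_I$ gives:

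(†) If $s=(I,\sigma,\nu)$ is good, $j\in\partial I$ and $\bar a$ is any tuple of values for $\bar x_j$, then there is a good $t=(J,\tau,\mu)$ with $s\prec t$, $j\in J$, $\tau(\bar x_j)=\bar a$ and $t\nVdash\psi_j^J$.

Let $\mathcal M_\varphi$ be the Löb model on the good states, with relation $\prec$, constant domain $\mathbb N$, and $\rho(P,(I,\sigma,\nu))=\{\sigma(\bar y):P\bar y\in\nu\}$.

**Lemma 4.3.** *If $s=(I,\sigma,\nu)$ is good and $i\in I$, then $\mathcal M_\varphi,s,\sigma\vDash\psi_i$ iff $s\Vdash\psi_i^I$.*

**Proof.** We use induction on $i$ from the leaves, for all $s$ at once. Atoms are evaluated correctly by Definition 4.1. So it suffices to show, for each child $j$ of $i$, that $\beta_j$ holds at $s$ under $\sigma$ iff $j\in I$.

If $j\in I$, every $t=(J,\tau,\mu)\succ s$ satisfies $\psi_j^J$. By the induction hypothesis, $\psi_j$ holds at $t$ under $\tau$, and hence under $\sigma$. Thus $\sigma(\bar x_j)$ witnesses $\beta_j$.

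If $j\notin I$, then $j\in\partial I$. For each $\bar a$, (†) and the induction hypothesis give a successor at which $\psi_j$ fails under $\sigma[\bar x_j\mapsto\bar a]$. ∎

### 4.3 From the test to a refutation

Put
$$B_I=\bigwedge_{i\in I^+}\Box\psi_i,\qquad E_I=B_I\land\bigwedge_{j\in\partial I}\neg\beta_j.$$
Both formulas have their free variables in $X_I$.

A *substitution for $K$* replaces the free occurrences of some variables of $X_K$ by variables that do not occur in $\varphi$ and need not be distinct. It may be empty. Non-empty substitutions are needed only for the systems without identity.

Let $\vdash$ refer to $\mathsf{GLMS}(\mathsf C)$, or to $\mathsf{GLMS}$ if there are no constraints. For any such substitution $\theta$, the formula $(\Box\psi_j\to\beta_j)\theta$ is an instance of KtoMS. Every child of a member of $J$ lies in $J^+$ or in $\partial J$. Therefore
$$\vdash\big(E_J\to(\psi_i\leftrightarrow\psi_i^J)\big)\theta\qquad\text{for }i\in J.\tag{2}$$

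Call $\chi$ *$K$-safe* if no variable of any $\bar x_j$ with $j\notin K$ is free in $\chi$.

**Lemma 4.4.** *Let $\chi$ be $K$-safe and let $\theta$ be a substitution for $K$. If $\vdash\chi\to\neg E_J\theta$ for all $J\supseteq K$, then $\vdash\chi\to\neg B_K\theta$. The same holds in the truth systems.*

**Proof.** We use downward induction on $K$. For $j\in\partial K$, the induction hypothesis for $K+j$ gives $\vdash\Box\psi_j\theta\to\neg(\chi\land B_K\theta)$. The variables $\bar x_j$ are untouched by $\theta$ and are not free in the consequent. So RKtoMS gives $\vdash\beta_j\theta\to\neg(\chi\land B_K\theta)$.

As this holds for all $j\in\partial K$, we have $\vdash\chi\land B_K\theta\to E_K\theta$. Now apply the assumption with $J=K$. We have not used NECK. ∎

**Lemma 4.5.** *Let $j\in\partial I$, let $\chi$ be $(I+j)$-safe, and let $\theta$ be a substitution for $I+j$. If $\vdash\chi\to\neg(E_J\land\lambda_{I,j,J})\theta$ for all $J\supseteq I+j$, then $\vdash\Box\chi\to\neg E_I\theta$.*

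**Proof.** The formula $\chi'=\chi\land\neg\psi_j\theta\land\bigwedge_{i\in I^+}\psi_i\theta$ is $(I+j)$-safe. By (2) and the assumption, $\vdash\chi'\to\neg E_J\theta$ for all $J\supseteq I+j$. Lemma 4.4 gives $\vdash\chi'\to\neg B_{I+j}\theta$, which we rearrange as
$$\vdash\chi\land\bigwedge_{i\in I^+}\boxdot\psi_i\theta\ \to\ (\Box\psi_j\theta\to\psi_j\theta).$$
Apply NECK, DISTK, positive introspection and LÖB to obtain $\vdash\Box\chi\land B_I\theta\to\Box\psi_j\theta$. The consequent implies $\beta_j\theta$, whose negation is a conjunct of $E_I\theta$. ∎

Fix variables $y_0,y_1,\dots$ that do not occur in $\varphi$. We also regard an assignment $\sigma:X_I\to\mathbb N$ as the substitution $x\mapsto y_{\sigma(x)}$.

**Lemma 4.6.**

1. $\mathsf{GLMS}(\mathsf C)\vdash E_I\to g_I$.
2. *If $\varphi$ has no constraints and $G_I$ is false under $\sigma:X_I\to\mathbb N$, then $\mathsf{GLMS}\vdash\neg E_I\sigma$.*

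**Proof.** Both parts go by downward induction on $I$.

*Part 1.* Let $j\in\partial I$. For $J\supseteq I+j$, the induction hypothesis and (1) give
$$\vdash E_J\land\lambda_{I,j,J}\to g_J\land\mathrm{sat}_J(\lambda_{I,j,J}).$$
By CON, the consequent implies $h_{I,j}$. Lemma 4.5, with $\chi=\neg h_{I,j}$ and empty $\theta$, yields $\vdash\Box\neg h_{I,j}\to\neg E_I$. By RKtoMS, $\vdash\Box^{\bar x_j}\neg h_{I,j}\to\neg E_I$.

Let $\delta_j$ be a constraint equivalent to $\forall\bar x_j\,h_{I,j}$. Then $\neg\delta_j\to\Box^{\bar x_j}\neg h_{I,j}$ is an instance of CONtoMS, so $\vdash E_I\to\delta_j$. Finally, $\bigwedge_{j\in\partial I}\delta_j\to g_I$ is an instance of CON.

*Part 2.* Choose $j\in\partial I$ and an extension $\sigma'$ of $\sigma$ to $X_{I+j}$ that falsifies $H_{I,j}$. Given $J\supseteq I+j$, extend $\sigma'$ to $\tau$ on $X_J$, giving the new variables distinct values outside the range of $\sigma'$.

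One of $G_J$ and $\mathrm{sat}_J(\lambda_{I,j,J})$ is false under $\tau$. In the first case, $\vdash\neg E_J\tau$ by the induction hypothesis. In the second case, $\lambda_{I,j,J}\tau$ is a propositional contradiction, because a satisfying valuation of its atoms would determine a state $(J,\tau,\mu)$ satisfying $\lambda_{I,j,J}$. So in both cases $\vdash\neg(E_J\land\lambda_{I,j,J})\tau$.

Theorems are closed under permutations of variables. Swap each $x\in X_J\setminus X_{I+j}$ with $y_{\tau(x)}$, and rename the bound variables back. This gives $\vdash\neg(E_J\land\lambda_{I,j,J})\sigma'$. Lemma 4.5, with $\chi=\top$ and $\theta=\sigma'$, now yields $\vdash\neg E_I\sigma'$. This formula is $\neg E_I\sigma$. ∎

**Proposition 4.7.** *If $\mathrm{Sat}_\varphi$ is false, then $\mathsf{GLMS}(\mathsf C)\vdash\neg\varphi$. If $\mathrm{TSat}_\varphi$ is false, then $\mathsf{GLMS}^t(\mathsf C)\vdash\neg\varphi$. For $\varphi$ without constraints, the same holds for $\mathsf{GLMS}$ and $\mathsf{GLMS}^t$.*

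**Proof.** Let $\kappa_I$ be $\psi_0^I$ in the first case and $\bigwedge_{i\in I}\psi_i^I$ in the second. We claim that $\vdash\neg(E_I\land\kappa_I)$ for each $I$.

With constraints, this follows from Lemma 4.6(1), formula (1) and CON. Without constraints, take an injective $\sigma:X_I\to\mathbb N$. Either $\vdash\neg E_I\sigma$ by Lemma 4.6(2), or $\kappa_I\sigma$ is a propositional contradiction. Swapping variables as above proves the claim.

By (2), together with reflection in the second case, the relevant system proves $\varphi\land E_I\to\kappa_I$. So it proves $\varphi\to\neg E_I$ for all $I$. Apply Lemma 4.4 with $K=\{0\}$, for which $B_K=\top$. ∎

### 4.4 Finite models and complexity

Suppose that $\mathsf C=\mathsf{Eq}$. Let $m$ be the number of variables of the clean formula $\varphi$, or $1$ if there are none, and put $D=\{0,\dots,m-1\}$. The formulas of Definition 4.2 are pure identity formulas in at most $m$ variables. Under assignments into $D$, such formulas have the same truth values over $D$ as over $\mathbb N$. Indeed, only the pattern of identities matters, and $D$ always offers a value different from those of the other $m-1$ variables.

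**Theorem 4.8.** *For a clean $\varphi\in$ MLMS, the following are equivalent.*

1. $\mathrm{Sat}_\varphi$ *is true.*
2. *$\varphi$ is satisfiable in a finite constant-domain Löb model with $m$ objects and no chain of more than $n+1$ worlds.*
3. *$\varphi$ is satisfiable in a Löb model.*
4. $\mathrm{QGL}\nvdash\neg\varphi$.
5. $\mathsf{GLMS}\nvdash\neg\varphi$.

**Proof.** Assume 1. By the preceding paragraph, some good state with values in $D$ satisfies $\psi_0^I$, and (†) holds when all values are restricted to $D$. There are finitely many states with values in $D$. The proof of Lemma 4.3 applies to the model on the good ones with domain $D$, and this gives 2.

The implications from 2 to 3, from 3 to 4 and from 4 to 5 are immediate from soundness and Proposition 3.1. Proposition 4.7 gives the implication from 5 to 1. ∎

**Proposition 4.9.** *The truth of $\mathrm{Sat}_\varphi$ and of $\mathrm{TSat}_\varphi$ is decidable from $\varphi$. For $\mathsf C=\mathsf{Eq}$, it is decidable in space polynomial in the length of $\varphi$.*

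**Proof.** Both are $\mathsf C$-sentences, which gives the first claim.

For $\mathsf{Eq}$, an alternating machine evaluates them over $D$ without writing them out. It guesses a state and checks $\psi_0^I$, or $\bigwedge_{i\in I}\psi_i^I$. From a state $(I,\sigma,\nu)$, it accepts if $\partial I=\emptyset$. Otherwise it universally chooses $j\in\partial I$ and values for $\bar x_j$. It then guesses a state $(J,\tau,\mu)$ with $J\supseteq I+j$ and with $\tau$ extending the values chosen so far, checks $\lambda_{I,j,J}$, and continues from that state.

There are at most $n$ rounds, each taking polynomial time. Alternating polynomial time is PSPACE. ∎

## 5 Completeness

We now embed $\mathcal M_\varphi$ into arithmetic. We use the infinite model so that numbers stand for themselves and constraints keep their meaning. The following is a uniform version of Solovay's lemma [18] (cf. [9]).

**Lemma 5.1.** *Let $\prec$ be a primitive recursive relation on a primitive recursive set $W$ of positive integers. Suppose $\mathrm I\Sigma_1$ proves that $\prec$ is transitive and that it strictly increases a primitive recursive rank bounded by a fixed numeral. Put $0\prec s$ for all $s\in W$. Then there is a formula $\mathrm{Lim}(s)$ such that:*

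- (S1) *$T$ proves that exactly one $s$ satisfies $\mathrm{Lim}$, and that it lies in $W\cup\{0\}$.*
- (S2) $T\vdash\mathrm{Lim}(s)\land s\prec t\to\neg\Pr(\neg\mathrm{Lim}(\dot t))$.
- (S3) $T\vdash\mathrm{Lim}(s)\land s\in W\to\Pr\big(\exists t\,(\dot s\prec t\land\mathrm{Lim}(t))\big)$.
- (S4) *$\mathrm{Lim}(0)$ is true, and $T+\mathrm{Lim}(s)$ is consistent for each $s\in W$.*

**Proof.** By the recursion theorem, define a primitive recursive $f$ as follows, where $\mathrm{Lim}(s)$ says that $f$ is eventually equal to $s$. Let $f(0)=0$. Let $f(p+1)=t$ if $p$ codes a $T$-proof of $\neg\mathrm{Lim}(t)$ and $f(p)\prec t$. Otherwise let $f(p+1)=f(p)$.

Provably, $f$ moves only along $\prec$. The bounded rank therefore attains a maximum along $f$, after which $f$ is constant. This gives (S1).

For (S2), reason in $T$. A theorem has arbitrarily large proofs, so a proof of $\neg\mathrm{Lim}(t)$ would move $f$ away from its limit $s$.

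For (S3), reason in $T$ and let $s\in W$ be the limit. Since $f$ has moved to $s$, the sentence $\neg\mathrm{Lim}(s)$ is provable. By $\Sigma_1$-completeness, it is also provable that $f$ takes the value $s$. Hence it is provable that the limit lies strictly above $s$.

If the true limit were some $s\in W$, then $T$ would prove the false sentence $\neg\mathrm{Lim}(s)$. So $\mathrm{Lim}(0)$ is true. The rest of (S4) follows from (S2) and soundness. ∎

Fix a good state $r=(I_0,\sigma_0,\nu_0)$. Let $W$ consist of $r$ and the good states above it, coded by positive integers. There are finitely many possible $I$ and $\nu$, and each $g_I$ is $\Delta_0$. So Lemma 5.1 applies, with rank $|I|$. Moreover, $T$ proves (†), since it reduces to finitely many true $\mathsf C$-sentences.

Put $\rho(P,0)=\rho(P,r)$ and define a realization by
$$P^*(\bar z)\ :=\ \exists s\,\big(\mathrm{Lim}(s)\land\bar z\in\rho(P,s)\big).$$
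We write $\psi^*(\sigma)$ for $\psi^*$ with its free variables given their values under $\sigma$.

**Lemma 5.2.** *For each $i\le n$, the theory $T$ proves: for all $s=(I,\sigma,\nu)\in W$ with $i\in I$, if $\mathrm{Lim}(s)$, then $\psi_i^*(\sigma)$ holds iff $s\Vdash\psi_i^I$.*

**Proof.** We use external induction on $i$ from the leaves. The statement for a child $j$ of $i$ is a theorem of $T$, so $T$ may use it under $\Pr$. By provable $\Sigma_1$-completeness, $T$ may also carry primitive recursive facts about states under $\Pr$.

Reason in $T$ and assume $\mathrm{Lim}(s)$. Constraints are unchanged by $*$. Predicate atoms are evaluated correctly by (S1) and Definition 4.1. It remains to show, for each child $j$ of $i$, that $\beta_j^*(\sigma)$ holds iff $j\in I$.

Suppose $j\in I$. By (S3), it is provable that the limit is some $t=(J,\tau,\mu)\succ s$. By the definition of $\prec$, any such $t$ satisfies $\psi_j^J$ and has $\tau\supseteq\sigma$. The induction hypothesis, used under $\Pr$, gives $\Pr(\psi_j^*(\dot\sigma))$. So $\sigma(\bar x_j)$ witnesses $\beta_j^*(\sigma)$.

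Suppose $j\notin I$, and let $\bar a$ be arbitrary. Take $t=(J,\tau,\mu)$ as in (†). It lies in $W$. The induction hypothesis, used under $\Pr$, gives $\Pr(\mathrm{Lim}(\dot t)\to\neg\psi_j^*(\dot\tau))$. With (S2), this gives $\neg\Pr(\psi_j^*(\dot\tau))$. On $FV(\psi_j)$, the assignment $\tau$ agrees with $\sigma[\bar x_j\mapsto\bar a]$. So no $\bar a$ witnesses $\beta_j^*(\sigma)$. ∎

**Theorem 5.3.** *Let $T$ be a sound, primitive recursively axiomatized extension of $\mathrm I\Sigma_1$, and let $\mathsf C$ be a constraint language. For every $\chi\in$ MLMS$(\mathsf C)$,*
$$\chi\in\mathsf{QPL}(T)\iff\mathsf{GLMS}(\mathsf C)\vdash\chi\iff\mathrm{Sat}_{\neg\chi}\text{ is false},$$
$$\chi\in\mathsf{TQPL}(T)\iff\mathsf{GLMS}^t(\mathsf C)\vdash\chi\iff\mathrm{TSat}_{\neg\chi}\text{ is false}.$$
*For $\chi\in$ MLMS, the same holds with $\mathsf{GLMS}$ and $\mathsf{GLMS}^t$.*

**Proof.** Let $\varphi$ be a clean variant of $\neg\chi$. Propositions 4.7 and 3.1 give all implications from right to left. We close the two cycles.

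Suppose that $\mathrm{Sat}_\varphi$ is true. Choose a good $r$ with $r\Vdash\psi_0^{I_0}$. Lemma 5.2 gives $T\vdash\mathrm{Lim}(r)\to\varphi^*(\sigma_0)$. By (S4), $T+\varphi^*(\sigma_0)$ is consistent. Hence $\chi\notin\mathsf{QPL}(T)$.

Suppose that $\mathrm{TSat}_\varphi$ is true. Choose a good $r$ with $r\Vdash\psi_i^{I_0}$ for all $i\in I_0$. Following the pattern of Solovay's second theorem, we show by induction from the leaves that
$$T\vdash\mathrm{Lim}(0)\to\psi_i^*(\sigma_0)\qquad\text{for all }i\in I_0.\tag{3}$$
Under $\mathrm{Lim}(0)$, atoms have the values that they have in $r$. Let $j$ be a child of $i$.

- Suppose $j\in I_0$. Provably, every $s=(I,\sigma,\nu)\in W$ extends $\sigma_0$ and satisfies $\psi_j^I$. This holds for $r$ by its choice, and for the other states by the definition of $\prec$. By Lemma 5.2, $T$ proves that $\psi_j^*(\sigma_0)$ holds if the limit is in $W$. The induction hypothesis covers the limit $0$. So $T\vdash\psi_j^*(\sigma_0)$ by (S1), and therefore $T\vdash\beta_j^*(\sigma_0)$.
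- Suppose $j\notin I_0$. Repeat the last paragraph of the proof of Lemma 5.2, applying (†) to $r$ and (S2) to $0\prec t$. This gives $T\vdash\mathrm{Lim}(0)\to\neg\beta_j^*(\sigma_0)$.

Thus, under $\mathrm{Lim}(0)$, the sentence $\psi_i^*(\sigma_0)$ has the value that $r$ gives to $\psi_i^{I_0}$, which is true. This proves (3). By (S4) and soundness, $\varphi^*(\sigma_0)$ is true. Hence $\chi\notin\mathsf{TQPL}(T)$. ∎

**Corollary 5.4.** *For $T$ as in Theorem 5.3:*

1. *On MLMS, the logic $\mathsf{QPL}(T)$ coincides with QGL and with the logic of Löb frames.*
2. *On MLMS and on MLMS$(\mathsf{Eq})$, both $\mathsf{QPL}(T)$ and $\mathsf{TQPL}(T)$ are PSPACE-complete.*
3. *On MLMS$(\mathsf{Pres})$, both are decidable.*

*None of these fragments depends on $T$.*

**Proof.** Everything except hardness follows from Theorems 4.8 and 5.3 and Proposition 4.9. By item 1, the propositional part of $\mathsf{QPL}(T)$ is GL, which is PSPACE-hard. For a sentence $\chi$,
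$$\chi\in\mathsf{QPL}(T)\iff\Box\chi\in\mathsf{TQPL}(T).\tag{4}$$
This transfers hardness to the truth logic. ∎

## 6 Undecidability

In this section, formulas contain neither identity nor other constraints.

### 6.1 Other bundles

**Definition 6.1.** A *bundle* is a word over $\{\exists,\forall,\Box,\Diamond\}$ that contains a modality. For a set $\mathfrak B$ of bundles, FOML$(\mathfrak B)$ is the closure of the atoms and $\bot$ under $\neg$, $\land$, $\Box$ and prefixing members of $\mathfrak B$. Any variables may be attached to the quantifiers.

A bundle is *tame* if one of the following holds:

- It is a word over $\{\exists,\Box\}$ ending in $\Box$.
- It is a word over $\{\forall,\Diamond\}$ ending in $\Diamond$.
- It contains both $\Box$ and $\Diamond$.

All other bundles are *wild*. We will see that bundles of the third tame kind are degenerate in the presence of Löb's axiom.

Let $\mathsf{Lin}$ be the set of FOML formulas valid in all models on finite strict linear orders with finite constant domain.

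**Proposition 6.2.** *If $\mathfrak B$ contains a wild bundle and $\mathrm{QK4}\subseteq L\subseteq\mathsf{Lin}$, then $L\cap\mathrm{FOML}(\mathfrak B)$ is undecidable.*

**Proof.** By duality, we may assume that the only modality in the wild bundle is $\Box$. It then contains $\forall$ or ends in $\exists$. Make all quantifiers other than this one vacuous, and pad with boxes. For some $k\ge1$, the fragment now expresses
$$\text{(I)}\ \ \blacksquare\forall x\blacksquare\qquad\text{or}\qquad\text{(II)}\ \ \blacksquare\exists x,$$
where $\blacksquare$ stands for $k$ boxes. Write $\blacklozenge$ for $k$ diamonds.

*Three operators.* Take unary predicates $A,U$ and a nullary predicate $q$. The following operators are expressible in the fragment.

| | Case I | Case II |
|---|---|---|
| $\mathrm{Rule}(\eta)$ | $\boxdot\blacksquare\forall x\blacksquare(Ax\to\eta)$ | $\boxdot\blacksquare\exists x(q\to Ax\land\eta)$ |
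| $\mathrm{New}(\chi)$ | $\blacklozenge\exists z\blacklozenge(Az\land\chi)$ | $\blacklozenge\forall z(q\land(Az\to\chi))$ |
| $\mathrm{Pick}(\chi)$ | $\blacklozenge^6Ux\land\blacksquare\forall y_1\blacksquare\,\blacksquare\forall y_2\blacksquare\,\blacksquare\forall y_3\blacksquare(Ux\to\chi)$ | $\blacklozenge\forall y_1\blacklozenge\forall y_2\blacklozenge\forall y_3\,\chi$ |

Here $\eta$ has only $x$ free. Suppose that $\mathrm{Rule}(\eta)$ holds at a world $w_0$ of a transitive model, and that $w=w_0$ or $w_0Rw$. In both cases we have:

- (a) If $\mathrm{New}(\chi)$ holds at $w$, there are a successor $v$ of $w$ and $e\in D_v$ such that $\chi$ and $\eta$ hold at $v$, with $z\mapsto e$ in $\chi$ and $x\mapsto e$ in $\eta$.
- (b) If $\mathrm{Pick}(\chi)$ holds at $w$ and $d_1,d_2,d_3\in D_w$, then $\chi$ holds with $\bar y\mapsto\bar d$ at some successor of $w$.

For (a), follow the diamonds of New and apply the boxes of Rule along the same path. The object $e$ is supplied by New in Case I and by Rule in Case II. For (b), follow the diamonds of Pick and instantiate the universal quantifiers on the way.

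*The formula.* Consider a deterministic two-counter machine $M$ with initial state $0$ and halting states $\mathrm{acc}$ and $\mathrm{rej}$, started with empty counters. Such machines simulate Turing machines [14], so the accepting and the rejecting ones are recursively inseparable.

Take a ternary predicate $Q_i$ for each state $i$, a binary predicate $S$ and a unary predicate $Z$. If instruction $i$ increments the first counter and goes to $j$, its clause is
$$Q_ixy_1y_2\to\mathrm{New}\big(\boxdot(Sy_1z\land Q_jzzy_2)\big).$$
If instruction $i$ goes to $j$ when the first counter is zero, and otherwise decrements it and goes to $l$, its clauses are
$$Q_ixy_1y_2\land Zy_1\to\mathrm{New}(\boxdot Q_jzy_1y_2),\qquad Q_ixy_1y_2\land Sy_3y_1\to\mathrm{New}(\boxdot Q_lzy_3y_2).$$
The clauses for the second counter are symmetric. Let $\xi$ be the conjunction of all clauses and $\neg Q_{\mathrm{rej}}xy_1y_2$. Put
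$$\eta=\mathrm{Pick}(\xi),\qquad\varphi_M=\mathrm{Rule}(\eta)\land\mathrm{New}\big(\boxdot(Zz\land Q_0zzz)\big).$$

*If $M$ rejects, then $\varphi_M$ has no transitive model.* Suppose that it holds at $w_0$ in one. Say that $d$ *represents* the number $c$ at $w$ if there are $a_0,\dots,a_c=d$ in $D_w$ such that $\boxdot Za_0$ and all $\boxdot Sa_pa_{p+1}$ hold at $w$. This property persists to successors.

We claim that for each configuration $(i,c_1,c_2)$ of the run there are a successor $w$ of $w_0$ and $e,d_1,d_2\in D_w$ with the following properties: $\eta(e)$ and $\boxdot Q_ied_1d_2$ hold at $w$, and $d_1,d_2$ represent $c_1,c_2$ at $w$.

For the initial configuration, this is (a). For the induction step, suppose first that a counter is decremented, and let $d_3$ be the preceding element in its representing sequence. In the other cases let $d_3=e$. By (b), $\xi$ holds of these objects at a successor of $w$. The antecedent of the appropriate clause holds there by persistence. Applying (a) to its consequent gives the claim for the next configuration.

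At the rejecting configuration, (b) gives a successor satisfying $\neg Q_{\mathrm{rej}}ed_1d_2$. This is a contradiction.

*If $M$ accepts, then $\neg\varphi_M\notin\mathsf{Lin}$.* Let the run be $(i_t,c^1_t,c^2_t)$ for $0\le t\le N$. Take the constant domain $\{0,\dots,N\}$. We define $S$ and objects $d^1_t,d^2_t$ along the run, starting from $d^1_0=d^2_0=0$.

- If step $t$ increments counter $b$, put $(d^b_t,t+1)$ into $S$ and let $d^b_{t+1}=t+1$.
- If it decrements counter $b$, let $d^b_{t+1}$ be the $S$-predecessor of $d^b_t$.
- Otherwise let $d^b_{t+1}=d^b_t$.

Each object has at most one $S$-predecessor, and $0$ has none. By induction, $d^b_t$ is reached from $0$ by an $S$-path of length $c^b_t$. So the definition makes sense, and $d_t^b=0$ iff $c_t^b=0$. At every world, interpret $S$ as just defined, $Z$ as $\{0\}$, and $Q_i$ as $\{(t,d^1_t,d^2_t):i_t=i\}$.

Put $p_t=2k+8kt$. The worlds are $0,\dots,p_N+6k$, ordered by $<$. Let $A$ hold of $t$ exactly at $p_t$, let $U$ hold of $t$ exactly at $p_t+6k$, and let $q$ hold exactly at the worlds $p_t$. In both cases the table gives:

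- $\mathrm{New}(\chi)$ holds at $p_t-2k$ if $\chi$ holds at $p_t$ with $z\mapsto t$.
- With $x\mapsto t$, $\mathrm{Pick}(\chi)$ holds at $p_t$ if $\chi$ holds at $p_t+6k$ for all values of $\bar y$.
- $\mathrm{Rule}(\eta)$ holds at $0$ if $\eta(t)$ holds at $p_t$ for every $t$.

With $x\mapsto t$, the antecedent of a clause is true only if it describes the actual step from time $t$ to time $t+1$. Its consequent then holds at $p_{t+1}-2k=p_t+6k$. Also, $Q_{\mathrm{rej}}$ is empty. So $\xi$ holds at $p_t+6k$ for all values of $\bar y$, and $\eta(t)$ holds at $p_t$. The second conjunct of $\varphi_M$ holds at $p_0-2k=0$. Thus $\varphi_M$ holds at $0$.

It follows that $\neg\varphi_M$, written in the fragment, belongs to $L$ if $M$ rejects and does not belong to $L$ if $M$ accepts. A decision procedure would separate the two sets of machines. ∎

**Theorem 6.3.** *Let $L$ be QGL, the logic of Löb frames, $\mathsf{QPL}(T)$ or $\mathsf{TQPL}(T)$, with $T$ as in Theorem 5.3. Let $\mathfrak B$ be a set of bundles.*

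1. *If all members of $\mathfrak B$ are tame, every formula of FOML$(\mathfrak B)$ is QGL-equivalent to a formula of MLMS. If $\mathfrak B$ is also finite, $L\cap\mathrm{FOML}(\mathfrak B)$ is PSPACE-complete.*
2. *Otherwise $L\cap\mathrm{FOML}(\mathfrak B)$ is undecidable.*

**Proof.** *Part 1.* A bundle of the first kind is a sequence of modalities $\Box^{\bar x}$, and one of the second kind is a sequence of modalities $\Diamond^{\bar x}$.

A bundle of the third kind has a factor $\Box\pi\Diamond$ or $\Diamond\pi\Box$, where $\pi$ is a possibly empty string of quantifiers. QGL proves $\pi\Diamond\chi\to\Diamond\top$, and Löb's axiom gives $\Box\Diamond\top\to\Box\bot$. Hence $\Box\pi\Diamond\chi$ is equivalent to $\Box\bot$. Dually, $\Diamond\pi\Box\chi$ is equivalent to $\Diamond\top$. All quantifiers before the factor become vacuous, so the bundle always produces a fixed propositional formula, up to equivalence.

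For finite $\mathfrak B$, this is a polynomial-time translation into MLMS. Corollary 5.4 gives the upper bound. Its hardness proof uses only propositional formulas, so it gives the lower bound too.

*Part 2.* The first two logics lie between QK4 and $\mathsf{Lin}$. So does the FOML part of $\mathsf{QPL}(T)$, by the following constant-domain case of the argument of Artemov and Japaridze [2].

Take a model on a finite strict order with domain $\{0,\dots,N\}$. Number its worlds by positive integers and apply Lemma 5.1. Put $c(u)=\min(u,N)$, and let $P^*(\bar u)$ be $\bigvee_w(\mathrm{Lim}(w)\land c(\bar u)\in\rho(P,w))$. By induction on $\chi$, for each world $w$ and tuple $\bar d$, the theory $T$ proves that $\mathrm{Lim}(w)\land c(\bar u)=\bar d$ gives $\chi^*(\bar u)$ the truth value of $\chi[\bar d]$ at $w$. The quantifier step uses that $c$ is provably onto the domain. The box step uses (S2), (S3) and provable $\Sigma_1$-completeness for $c(\bar u)=\bar d$. By (S4), a formula refuted in the model is not in $\mathsf{QPL}(T)$.

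Proposition 6.2 therefore applies to the first three logics. Equivalence (4) handles $\mathsf{TQPL}(T)$. ∎

### 6.2 Other transitive frames

Finally, we keep the language and weaken the frames. The following forcing-style argument extends the undecidability theorem for S5 in [22].

**Theorem 6.4.** *Let $\mathcal K$ be a class of transitive frames that contains a frame that is not a Löb frame. Then satisfiability of MLMS over $\mathcal K$ is undecidable, even with at most one variable per modality.*

**Proof.** Satisfiability is undecidable for first-order sentences $\alpha=\forall x_1\dots\forall x_a\exists y_1\dots\exists y_b\,\gamma$, where $a,b\ge1$ and $\gamma$ is built from identity-free relational literals by $\land$ and $\lor$. Let $\gamma'$ result from $\gamma$ by replacing each literal $l$ by $\Box l$. With a fresh nullary $q$, put
$$\alpha'=q\land\boxdot\big(q\to\Diamond^{x_1}\cdots\Diamond^{x_a}(q\land\Box^{y_1}\cdots\Box^{y_b}\gamma')\big).$$

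Suppose that $\alpha$ has a model. Take a frame in $\mathcal K$ with an infinite path, place this model at every world, and make $q$ true exactly on the path. Then $\alpha'$ holds at the first world of the path.

Conversely, let $\alpha'$ hold at $u_0$ in a transitive model, and consider only $u_0$ and its successors. Every $q$-world has a $q$-successor. Given a $q$-world $u$ and $\bar d$ in $D_u$, follow the diamonds with $\bar x\mapsto\bar d$. Then, $b$ times, choose a witness and move to a $q$-successor. We reach a $q$-world at which $\gamma'(\bar d,\bar e)$ holds for some $\bar e$.

Start with one object and repeat this procedure, adding the witnesses as they appear. We obtain a path $u_0Ru_1R\cdots$ and a countable set $D$, and we can arrange that every $a$-tuple from $D$ is eventually treated. Define a structure on $D$ by making $P\bar d$ true iff $\Box P\bar d$ holds at some $u_t$.

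By transitivity, $\Box P\bar d$ and $\Box\neg P\bar d$ cannot both occur on the path. So every literal whose box holds on the path is true in the structure. Since $\gamma$ is positive in its literals, the structure satisfies $\alpha$. ∎

## 7 Future work

Theorem 6.3 shows that wild bundles are undecidable, but it does not determine their degree. We do not know whether the $\forall\Box$-fragment of $\mathsf{QPL}(\mathrm{PA})$ is recursively enumerable or already $\Pi^0_2$-complete. Interpolation for $\mathsf{GLMS}$ and the effect of uninterpreted function symbols are also left open.

The natural epistemic continuation is to allow several theories as agents. A witness for one agent need not remain a witness in the worlds that another agent considers possible, so the argument of Section 4 does not apply directly.
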